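\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ti}{2\to\infty}
\newcommand{\ASE}{\mathrm{ASE}}
\newcommand{\one}{\mathbf{1}}

\title{\textbf{Trimming enforces row-wise concentration: spectral embeddings of regularized networks down to constant degree}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks are often trimmed by degree before they are embedded. Trimming is known to restore spectral-norm concentration in sparse graphs, and Peyman, Tang and Lyzinski noted that the corresponding question for the two-to-infinity norm was open. We settle it for degree trimming of generalized random dot product graphs of fixed dimension, under an eigengap condition. Once the degree scale $d$ exceeds a large constant, the row errors of the trimmed embedding have a sub-Gaussian profile, and the largest is $O(\sqrt{\log n/n})$. The cutoffs may depend on the data, and may cut into the bulk of the degrees if the edge probabilities are comparable and bounded away from one. When only high degrees are removed and the full rank is embedded, walks of length $t$ approximate all rows uniformly if $d^{t+1}\gg\log n$, and the embedding is delocalized if $\log d\gtrsim\log\log n$. Both conditions are sharp for Erd\H{o}s--R\'enyi graphs. For sparse blockmodels with deterministic cutoffs we find the limiting law of the rows, which need not be Gaussian. Finally, we show that repeated trimming in model space delocalizes a well-conditioned embedding at every large constant degree, where removing high degrees fails to do so.
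\end{abstract}

\section{Introduction}

Spectral embeddings are a common first step in the analysis of social networks, communication graphs and connectomes. They assign a point to each vertex, after which tasks such as clustering and \emph{vertex nomination} \cite{fishkind} can be carried out in Euclidean space. A nomination scheme ranks individual vertices by their similarity to a few vertices of interest. Its analysis therefore needs control of the individual rows of the embedding.

In practice the graph is frequently regularized first. One reason is sparsity: at constant degree the leading eigenvectors of an Erd\H{o}s--R\'enyi graph localize around the vertices of highest degree \cite{HM}. Removing such vertices restores concentration in the spectral norm \cite{FO,LLV}. A second reason is contamination. Agterberg et al.\ \cite{agterberg} defend a nomination scheme against an adversary by removing the top and bottom of the degree sequence, with cutoffs tuned on the data.

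The edges that survive trimming are dependent, so the usual row-wise theory no longer applies. Peyman, Tang and Lyzinski \cite[Section 3.2]{PTL} observed that the effect of trimming on the law of the embedding was not understood, and that a $\ti$ analogue of the theorem of Le, Levina and Vershynin \cite{LLV} was open. This led them to propose trimming in model space, that is, after embedding.

We address both questions and compare the two kinds of trimming. Our setting is a low-rank model with an eigengap, whose degree scale $d$ exceeds a large constant.
\begin{itemize}
\item[i.] After degree trimming, at most $ne^{1-cu^2}$ rows have error above $u/\sqrt n$, for all $u$ at once (Theorems \ref{thm:powers} and \ref{thm:ase}). Thus the $\ti$ rate $\sqrt{\log n/n}$ of dense graphs persists down to constant degree. Cutoffs in the bulk of the degrees require the additional condition \eqref{eq:A}.
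\item[ii.] When only high degrees are removed, there is a transition at each of the degrees $(\log n)^{1/(t+1)}$. Above it, walks of length $t$ determine all rows to leading order. Erd\H{o}s--R\'enyi graphs show that this can fail below it (Theorem \ref{thm:sharp}).
\item[iii.] In sparse blockmodels with diverging degree and deterministic cutoffs, the limiting row error is a Gaussian plus an independent truncated Gaussian (Theorem \ref{thm:limit}).
\item[iv.] Repeated trimming in model space gives row-wise bounds with no logarithmic factor, and uses no independence between edges (Theorem \ref{thm:max} and Corollary \ref{cor:model}).
\end{itemize}

\subsection{Row-wise Perturbation Theory}

Bounds in the $\ti$ norm for spectral embeddings were developed in \cite{lyz,cape,RD}, among others. Two methods of proof are relevant here. The first expands an eigenvector in powers of the noise matrix \cite{EKYY,EBW}, and its estimates lose a logarithmic factor with each power. The second is the leave-one-out method \cite{AFWZ,lei}, which has been extended to $\ell_p$ norms \cite{AFW}. To our knowledge, the resulting $\ti$ bounds for graphs all need degrees that are at least nearly logarithmic.

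For sparser graphs, the available guarantees concern most vertices. Zhang \cite{zhang} determined the misclustering exponent of spectral clustering with high-degree vertices removed. Recent work at constant degree approximates eigenvectors of the nonbacktracking matrix and the Bethe Hessian by local functions, in an average sense \cite{HHMRS,DM}.

We use the expansion of \cite{EBW} and the leave-out idea of \cite{AFWZ}. The new step is to leave out every \emph{set} of vertices, and to propagate a sub-Gaussian norm through all the resulting subgraphs at once.

\section{Background}

We first describe the model, and then the embedding and the norm in which we measure its error.

\subsection{Random Dot Product Graphs}

\begin{definition}[Generalized random dot product graph \cite{RD}]
Let $r=p+q$, and let $I_{p,q}$ be diagonal with $p$ entries $1$ followed by $q$ entries $-1$. Let $X\in\mathbb R^{n\times r}$ have rows $X_i$, and suppose that $P=XI_{p,q}X^\top$ has entries in $[0,1]$. A graph $G$ with adjacency matrix $A$ is a GRDPG with latent positions $X$ if the entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$, $i<j$, are independent. It has \emph{degree scale} $d$ if $\max_i\|X_i\|^2\le d/n$.
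\end{definition}

Thus $P_{ij}\le d/n$. We treat $X$ as fixed. The graph is a stochastic blockmodel when $X$ has one distinct row for each block. Conditionally on the latent positions, the block and diffuse contamination models of \cite{PTL} are both GRDPGs.

Throughout, $K\ge2$ and $s\ge1$ are fixed. The positive constants $C,c,d_0$ depend only on $r,K,s$, and $C,c$ may change from line to line.

\subsection{Adjacency Spectral Embedding}

\begin{definition}[ASE]
For a symmetric matrix $M$, set $\ASE(M,k)=U|\Lambda|^{1/2}$. Here $\Lambda$ holds the $k$ eigenvalues of largest modulus, positive ones first, and $U$ holds corresponding orthonormal eigenvectors.
\end{definition}

A subscript $S\subset[n]$ denotes a principal submatrix of an $n\times n$ matrix, and a selection of rows otherwise. We write $\Pi_S$ for the coordinate projection onto $S$, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|Z\|_{\ti}$ for the largest row norm of $Z$.

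\begin{definition}[Sub-Gaussian row norm]
Let $h(m)=m\log(en/m)$. For $Z$ with at most $n$ rows, set
\[
\|Z\|_\psi=\max_{I\neq\emptyset}\ \|Z_I\|_F\big/\sqrt{h(|I|)}.
\]
\end{definition}

On $[1,n]$ the function $h$ increases, $h(m)/m$ decreases, and $h(m)\ge\max(m,\log en)$. The $m$-th largest row norm of $Z$ is at most $\|Z\|_\psi\sqrt{\log(en/m)}$. Hence
\begin{equation}\label{eq:psi}
\|Z\|_\psi\le\|Z\|_{\ti}\le\sqrt{\log en}\,\|Z\|_\psi,
\qquad
\#\{i:\|Z_i\|>u\|Z\|_\psi\}\le ne^{1-u^2}.
\end{equation}

\section{Regularization and row-wise concentration}

We state the results in this section and prove them in Appendix \ref{app}.

\subsection{Graph Trimming}

\begin{definition}[Degree trimming]
A \emph{window} is an integer interval $[a,b]$ with $0\le a\le b\le Kd$. It retains the set $S$ of vertices whose degree in $G$ lies in $[a,b]$. A window is a \emph{cap} if $a=0$ and $b\ge2d$. Caps are always \emph{admissible}. Other windows are admissible provided
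\begin{equation}\label{eq:A}
d/(Kn)\le P_{ij}\le1-1/K\quad\text{for all }i,j.
\end{equation}
We set $\vartheta=d^{-1/2}$ for caps and $\vartheta=d^{-1/4}\sqrt{\log d}$ for other windows.
\end{definition}

Caps are the regularization of \cite{FO}. General windows describe the graph trimming of \cite{agterberg}, with vertices of equal degree treated alike. The theorem of \cite{LLV} says that each multiplication by $(A-P)_S$ costs a factor $O(\sqrt d)$ in the Euclidean norm. Our first result is its row-wise counterpart.

\begin{theorem}\label{thm:powers}
Let $d\ge d_0$ and fix $x\in[-1,1]^n$. With probability at least $1-Cn^{-s}$, for all admissible windows and all $j\ge1$,
\[
\|(A-P)_S^j\,x_S\|_\psi\le C^j\sqrt d\,(\vartheta d)^{j-1}.
\]
In particular, for caps, $\|(A-P)_S^j\,x_S\|_\infty\le(C\sqrt d)^j\sqrt{\log en}$.
\end{theorem}

The factor $\sqrt{\log en}$ appears only once, however large $j$ is. This is what lets us sum the eigenvector expansion at constant degree.

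Order the eigenvalues $\lambda_j(P_S)$ by decreasing modulus. We compare $\hat X=\ASE(A_S,k)$ with $\bar X=\ASE(P_S,k)$ under the condition
\begin{equation}\label{eq:gap}
|\lambda_k(P_S)|-|\lambda_{k+1}(P_S)|\ge d/K.
\end{equation}
We allow $k<r$, since trimming may remove contaminating blocks.

\begin{theorem}\label{thm:ase}
Let $d\ge d_0$. With probability at least $1-Cn^{-s}$, the following hold for every admissible window and every $k$ satisfying \eqref{eq:gap}.
\begin{itemize}
\item[i.] There is an orthogonal $Q$ with $\|\hat X-\bar XQ\|_\psi\le C/\sqrt n$. Consequently at most $ne^{1-cu^2}$ rows have error above $u/\sqrt n$, for every $u>0$, and
\[
\|\hat X-\bar XQ\|_{\ti}\le C\sqrt{\log n/n}.
\]
\item[ii.] If $k=\operatorname{rank}P_S$, then for every $t\ge0$ there is a $k\times k$ matrix $M_t$ with
\[
\|\hat X-A_S^t\bar XM_t\|_\psi\le C^{t+1}\vartheta^t/\sqrt n.
\]
\item[iii.] $\|\hat X\|_{\ti}\le C^{1+\log\log n/\log d}\sqrt{d/n}$.
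\end{itemize}
\end{theorem}

\begin{rem}
The statement is simultaneous, so the window and $k$ may be chosen from the data in any way. If $k=r$, then $\bar X$ is $X_S$ times an indefinite orthogonal matrix of norm at most $C$, and part i compares $\hat X$ with the true latent positions.
\end{rem}

\begin{rem}
Suppose that, in a blockmodel, the rows of $\bar X$ belonging to different blocks are at least $\sqrt{d/n}/K$ apart. Discard at most $ne^{1-cd}$ exceptional vertices. By part i, ranking the other retained vertices by embedded distance from any one of them lists its own block first. There are no exceptions once $d\ge C\log n$.
\end{rem}

\subsection{Sharpness Below Logarithmic Degree}

Latent positions have size $\sqrt{d/n}$, so Theorem \ref{thm:ase}.i gives uniform consistency only when $d\gg\log n$. Parts ii and iii describe what remains for smaller $d$. For a cap and fixed $t$, the $\ti$ error in part ii is $o(\sqrt{d/n})$ when $d^{t+1}\gg\log n$. By part iii the embedding is \emph{delocalized}, meaning that $\|\hat X\|_{\ti}=O(\sqrt{d/n})$, when $\log d\gtrsim\log\log n$. Neither condition can be relaxed.

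\begin{theorem}\label{thm:sharp}
Let $G$ be Erd\H{o}s--R\'enyi with edge probability $d/n$, where $d\ge d_0$. Use the cap $b=\lceil2d\rceil$ and $k=1$. The following hold with probability tending to one.
\begin{itemize}
\item[i.] $\|\hat X\|_{\ti}\ge c\,(1.1)^{\log\log n/\log d}\sqrt{d/n}$.
\item[ii.] Fix $t\ge0$ and $\gamma>0$. If $d\ge(\log n)^\gamma$ and $d^{t+1}=o(\log n)$, then
\[
\min_{M\in\mathbb R}\|\hat X-A_S^t\bar XM\|_{\ti}\ge\tfrac1{10}\sqrt{d/n}.
\]
\end{itemize}
\end{theorem}

The obstruction is a small ball in which every degree is below the cap but an entire layer has above-average degrees.

\subsection{The Distribution of the Trimmed Embedding}

Consider a blockmodel with finitely many blocks, in which $X_i=\sqrt\nu\,\xi_l$ for $i$ in block $l$. The vectors $\xi_l$ are fixed, $B_{lm}=\xi_l^\top I_{p,q}\xi_m>0$, and the block proportions tend to $\pi_l>0$. Let $\mu_l$ be the expected degree in block $l$. Take deterministic windows with $b=O(n\nu)$ and
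\[
(a-\mu_l)/\sqrt{\mu_l}\to\alpha_l,\qquad(b-\mu_l)/\sqrt{\mu_l}\to\beta_l\qquad\text{in }[-\infty,\infty].
\]
Let $\theta_l$ be the standard normal measure of $[\alpha_l,\beta_l]$, and put
\[
\sigma_l^2=\sum_m\pi_mB_{lm},\qquad
\Delta=\sum_m\pi_m\theta_m\xi_m\xi_m^\top,\qquad
\Sigma_l=\sum_m\pi_m\theta_mB_{lm}\xi_m\xi_m^\top.
\]

\begin{theorem}\label{thm:limit}
Suppose that $\nu\to0$, $n\nu\to\infty$ and $\Delta$ is invertible, and let $\hat X=\ASE(A_S,r)$. There are matrices $Q$ with $Q^\top I_{p,q}Q=I_{p,q}$ such that the following holds whenever $\theta_l>0$. The empirical distribution of $\sqrt n(Q^\top\hat X_i-X_i)$ over the retained vertices of block $l$ converges weakly, in probability, to the law of
\[
\frac{\xi_l}{\sigma_l}Z_l+\mathcal N\Big(0,\ I_{p,q}\Delta^{-1}\Sigma_l\Delta^{-1}I_{p,q}-\frac{\xi_l\xi_l^\top}{\sigma_l^2}\Big).
\]
The two summands are independent, and $Z_l$ is a standard normal conditioned to lie in $[\alpha_l,\beta_l]$.
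\end{theorem}

\begin{rem}
The limit is Gaussian when both cutoffs avoid the bulk of the degrees of block $l$. This reverses the behavior of the classical trimmed mean, which loses normality when a cutoff falls in a gap \cite{stigler}. For example, removing the upper half of the degrees of a sparse Erd\H{o}s--R\'enyi graph gives the limit $Z'-|Z|$, with $Z,Z'$ independent standard normals.
\end{rem}

\subsection{Trimming in Model Versus Graph Space}

The method of \cite{PTL} embeds the graph, discards vertices that do not fit the model, and embeds again. We consider an iterated version. At each stage it uses a \emph{model set} $\mathcal M\subset\mathbb R^r$, such as a ball or the current cluster centers.

\begin{center}
\fbox{\parbox{0.9\textwidth}{
\textbf{Algorithm 1: Iterated model trimming.} Input: $A$, a vertex set $V$, a tolerance $\rho$.
\begin{enumerate}
\item Compute $\hat X=\ASE(A_V,r)$ and the model set $\mathcal M$.
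\item If some row $\hat X_i$ is farther than $\rho$ from $\mathcal M$, delete one such $i$ from $V$ and return to Step 1. Otherwise output $V$ and $\hat X$.
\end{enumerate}}}
\end{center}

Each deletion moves all the other rows, so the deletions could conceivably cascade through the graph. The following maximal form of the Davis--Kahan theorem rules this out. It is deterministic.

\begin{theorem}\label{thm:max}
Let $A$ be the adjacency matrix of any graph on $V_0\subset[n]$ with degrees at most $Kd$. Suppose that $\|A-P_{V_0}\|\le\kappa d$, where $0<\kappa\le c$. Let $V_0\supset V_1\supset\cdots$ arise by deleting vertices one at a time, in any order, with $|\lambda_r(P_{V_t})|\ge d/K$ throughout. Then there are orthogonal $Q_t$ such that
\[
\sum_{i\in V_0}\ \max_{t:\,i\in V_t}\big\|\big(\ASE(A_{V_t},r)-\ASE(P_{V_t},r)Q_t\big)_i\big\|^2\le C\kappa d.
\]
\end{theorem}

\begin{corollary}\label{cor:model}
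Let $A$ be as in Theorem \ref{thm:max}, with $|\lambda_r(P_{V_0})|\ge2d/K$. Let $\rho=\varepsilon\sqrt{d/n}$ with $C\sqrt\kappa\le\varepsilon\le1$. Started from $V_0$, Algorithm 1 stops after at most $C\kappa n/\varepsilon^2$ deletions in each of the following cases.
\begin{itemize}
\item[i.] $\mathcal M$ is the centered ball of radius $\sqrt{Kd/n}$. The output satisfies $\|\hat X\|_{\ti}\le(\sqrt K+1)\sqrt{d/n}$.
\item[ii.] $P$ is an $r$-block model and $\mathcal M$ is the set of optimal $r$-means centers of $\hat X$. Every output row is within $2\rho$ of one of the $r$ distinct rows of $\ASE(P_V,r)Q$, for a single orthogonal $Q$.
\end{itemize}
\end{corollary}

For a GRDPG with $|\lambda_r(P)|\ge3d/K$ and $d\ge d_0$, a cap supplies these hypotheses with $\kappa=C/\sqrt d$ (Lemma \ref{lem:event}). Deleting a further $O(n/\sqrt d)$ vertices in model space then delocalizes the embedding. By Theorem \ref{thm:sharp}, the cap alone can fail to do so whenever $d=(\log n)^{o(1)}$. The corollary also applies after an adversary edits up to $cd$ edges at every vertex, since this adds at most $c$ to $\kappa$.

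\section{Discussion and Future Work}

The dependence created by degree trimming changes the limiting law of the embedding, but it does not change the order of the row-wise error. Model trimming has a provable advantage over capping in very sparse graphs, because an embedding responds to atypical neighborhoods that no single degree reveals.

Several questions remain. We have not optimized $d_0$, and our results do not reach the Kesten--Stigum threshold. We expect that $\vartheta=d^{-1/2}$ is also correct for general windows. Theorem \ref{thm:limit} is restricted to deterministic cutoffs that preserve the rank. Corollary \ref{cor:model} places each row near some block center, and it would be useful to know exactly when this is the correct center for every vertex. Regularized Laplacians and the general edge reweightings of \cite{LLV} are natural next cases.

\appendix
\section{Supporting results and proofs}\label{app}

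Write $E=(A-P)/d$. We use the following theorem of Le, Levina and Vershynin \cite[Theorems 1.1 and 2.1]{LLV}, valid for independent edges with $P_{ij}\le d/n$.

\begin{quote}
With probability at least $1-n^{-s}$ the following holds. Choose any set of at most $10n/d$ vertices and reduce the weights of their edges arbitrarily. If the resulting matrix $A'$ has maximum degree $d'$, then $\|A'-\E A\|\le Cs^{3/2}(\sqrt d+\sqrt{d'})$.
\end{quote}

\subsection{Powers of the trimmed noise matrix}

\begin{lemma}\label{lem:event}
There is an event $\mathcal E$ of probability at least $1-Cn^{-s}$ on which
\begin{itemize}
\item[i.] at most $n/d^2$ vertices have degree above $3d/2$, and
\item[ii.] $\|E_V\|\le\kappa:=C/\sqrt d$ for every set $V$ inducing a subgraph with degrees at most $2Kd$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $m=\lfloor n/d^2\rfloor+1$. By Chernoff's bound, the degrees of $m$ given vertices sum to more than $3md/2$ with probability at most $e^{-md/24}$. There are at most $(ed^2)^m$ such sets, and $md\ge\sqrt n$. This gives part i.

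For part ii, delete every edge that touches a vertex of degree above $3d/2$ and does not lie inside $V$. The result agrees with $A$ on $V$ and has degrees at most $2Kd$. Apply the theorem above, together with $\|\E A-P\|\le1$.
\end{proof}

Fix an admissible window. For $R\subset[n]$, let $G^R$ be $G$ with the vertices of $R$ deleted. Let $L^R$ be the set of its vertices of degree at most $Kd$, and let $S^R\subset L^R$ be the set of its vertices with degree in the window. In both cases degrees are computed in $G^R$.

\begin{lemma}\label{lem:three}
Fix disjoint sets $R$ and $I\ne\emptyset$ such that $R'=R\cup I$ has at most $n/8$ elements. Put $h=h(|R'|)$ and $J=(S^R\triangle S^{R'})\setminus I$. Let $y$ be a vector that is determined by $G^{R'}$ and vanishes on $R'$. Outside an event of probability $Ce^{-(s+7)h}$, the following hold whenever $\mathcal E$ occurs and $I\subset L^R$.
\begin{itemize}
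\item[i.] $\|(E\,\Pi_{S^{R'}\setminus H}\,y)_I\|\le C\sqrt{h/d}\,\|y\|_\psi$ for every set $H$ with $|H|\le|I|$.
\item[ii.] $\|y_J\|\le C\vartheta\sqrt{dh}\,\|y\|_\psi$.
\item[iii.] If \eqref{eq:A} holds, then $\|(E\,\Pi_{S^R}\,x)_I\|\le C\sqrt{h/d}$.
\end{itemize}
\end{lemma}

\begin{proof}
Normalize so that $\|y\|_\psi=1$. Then $\|y\|_1\le n$ and
\begin{equation}\label{eq:mgf}
\sum_le^{y_l^2/2}\le\sum_{m\le n}\sqrt{en/m}\le4n.
\end{equation}
The edges leaving $I$ are independent of $G^{R'}$.

\emph{Part i.} Condition on $G^{R'}$, fix $H$, and put $w=\Pi_{S^{R'}\setminus H}\,y$. For $i\in I$, let $Z_i=(Ew)_i$ if $i$ has at most $Kd$ neighbors outside $R'$, and let $Z_i=0$ otherwise. These variables are independent. For $|\lambda|\le1$, \eqref{eq:mgf} gives
\[
\log\E e^{\lambda d(Ew)_i}\le\frac dn\sum_l(e^{\lambda w_l}-1-\lambda w_l)\le Cd\lambda^2.
\]
Hence $\Pb(|Z_i|>u)\le2e^{-cdu^2}$ for $u\le8\sqrt K$.

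For larger $u$ we use the degree bound. Since $|(Pw)_i|\le d$, the event $|Z_i|>u$ implies $\sum_lA_{il}w_l^2\ge u^2d/(4K)$, by Cauchy--Schwarz. Also $\E\exp(\frac12\sum_lA_{il}w_l^2)\le e^{4d}$ by \eqref{eq:mgf}. The event therefore has probability at most $e^{-du^2/(16K)}$.

It follows that $\E e^{cdZ_i^2}\le e$. By Markov's inequality, $\sum_iZ_i^2\le Ch/d$ except with probability $e^{-(s+8)h}$. There are at most $e^h$ choices of $H$.

\emph{Part ii.} Every vertex of $J$ has a neighbor in $I$. Let $T$ be a set determined by $G^{R'}$. If $|T|\le n/d^2$, then Cauchy--Schwarz and \eqref{eq:mgf} give, conditionally on $G^{R'}$,
\[
\E\exp\Big(\frac14\sum_{i\in I,\,l\in T}A_{il}y_l^2\Big)\le\exp\Big(\frac{d|I|}n\sum_{l\in T}e^{y_l^2/4}\Big)\le e^{2|I|}.
\]
So $\|y_{J\cap T}\|^2\le Ch$ with the required probability.

For a cap, let $T$ consist of the vertices of degree above $3d/2$ in $G^{R'}$. On $\mathcal E$ we have $|T|\le n/d^2$. Each vertex of $J\setminus T$ has more than $d/2$ neighbors in $I$. Since $I\subset L^R$, there are at most $2K|I|$ such vertices, and so $\|y_{J\setminus T}\|^2\le2Kh$.

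For another window, let $T$ index the $\lfloor n/d^2\rfloor$ entries of $y$ of largest modulus. Off $T$ we have $y_l^2\le\log(ed^2)$, so it suffices to show that $|J|\le C\sqrt d\,h$. For this we use a different conditioning. Split $[n]\setminus R'$ into fixed sets $W_1,W_2$ of size at least $n/4$, and condition only on the edges inside $W_1$. The rows $(A_{li})_{i\in I\cup W_2}$, $l\in W_1$, are independent, and row $l$ determines whether $l$ lies in $S^R$ and in $S^{R'}$.

By \eqref{eq:A}, the number of neighbors of $l$ in $W_2$ is a sum of independent Bernoulli variables with variance at least $cd$. It therefore takes any given value with probability at most $C/\sqrt d$. If $l$ has $m$ neighbors in $I$, at most $2m$ of these values put $l$ in $J$. Thus $\Pb(l\in J)\le C\sqrt d\,|I|/n$. Chernoff's bound gives $|J\cap W_1|\le C\sqrt d\,h$ with the required probability, and the same holds for $W_2$.

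\emph{Part iii.} The columns in $I$ contribute at most $\kappa\sqrt{|I|}$. For the columns in $W_1$, keep the last conditioning, fix a unit vector $u\in\mathbb R^I$, and consider the independent variables
\[
\eta_l=x_l\,1\{l\in S^R\}\sum_{i\in I}u_iE_{il},\qquad l\in W_1.
\]
Flipping $A_{il}$ changes the indicator with probability at most $C/\sqrt d$. Hence $\sum_l|\E\eta_l|\le C\sqrt{|I|/d}$. Also $\sum_l\E\eta_l^2\le1/d$. As in \cite{BT}, we use the inequality $e^{z-z^2/2}\le1+z+z^2/2$, valid for all real $z$. With $\lambda=\sqrt{dh}$ it gives
\[
\E\exp\Big(\lambda\sum_l\eta_l-\frac{\lambda^2}2\sum_l\eta_l^2\Big)\le e^{Ch}.
\]
When $\mathcal E$ occurs and $I\subset L^R$, we have $\sum_l\eta_l^2\le\|E_{L^R}\|^2\le\kappa^2$. In that case $\sum_l\eta_l\le C\sqrt{h/d}$, outside an event of probability $e^{-(s+9)h}$. Take a union bound over a $\frac12$-net of vectors $u$, of size at most $5^{|I|}\le e^{2h}$, and repeat for $W_2$.
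\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:powers}]
Define vectors determined by $G^R$, and their largest normalized mass, by
\[
v_0^R=\Pi_{L^R}x,\qquad v_{j+1}^R=\Pi_{L^R}E\,\Pi_{S^R}v_j^R,\qquad
m_j=\max_{R,\ I\ne\emptyset}\frac{\|(v_j^R)_I\|}{\sqrt{h(|R\cup I|)}}.
\]
The restriction of $v_j^\emptyset$ to $S$ is $E_S^jx_S$. It therefore suffices to prove $m_j\le C^jd^{-1/2}\vartheta^{j-1}$.

Clearly $m_0\le1$, and we may restrict the maximum to $I\subset L^R$. On $\mathcal E$ we have $\|v_j^R\|\le\kappa^j\sqrt n$. This settles all $j>\log_2n$, and shows that pairs with $|R\cup I|>n/8$ contribute at most $3\kappa^j$.

\emph{Applying the lemma.} For any other disjoint pair, put $R'=R\cup I$ and $h=h(|R'|)$. Let $y_j$ be $v_j^{R'}$ with its $|R'|$ entries of largest modulus set to zero. Then
\begin{equation}\label{eq:split}
\|v_j^{R'}-y_j\|\le m_j\sqrt{2h},\qquad\|y_j\|_\psi\le\sqrt2\,m_j.
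\end{equation}
The first bound follows from the definition of $m_j$. So does the second, on sets of size at least $|R'|$. On smaller sets, use $\|y_j\|_\infty^2\le2m_j^2h/|R'|$ and the monotonicity of $h(m)/m$.

Apply Lemma \ref{lem:three} to $y_j$ for all these pairs, all admissible windows, and all $j\le\log_2n$. There are at most $e^{2h(m)}$ pairs with $|R'|=m$, and at most $(n+1)^2$ distinct trimming rules. Since $h(m)\ge\log en$, the total failure probability is at most $Cn^{-s}$. The rest of the proof is deterministic.

\emph{The effect of deleting $I$.} Fix a pair with $I\subset L^R$ and $|R'|\le n/8$. Drop the superscript $R$, and write a prime for the superscript $R'$. Put
\[
g_j=\Pi_Sv_j-\Pi_{S'}v_j',
\]
and let $\delta_j$ be the maximum of $\|g_j\|/\sqrt h$ over such pairs, with $\delta_{-1}=0$.

On $L\setminus I\subset L'$ we have $v_0=v_0'$ and $v_j-v_j'=Eg_{j-1}$. Splitting $g_{j-1}$ into its parts on $L$ and on $L'\setminus L$, and using Lemma \ref{lem:event} for $L$ and for $L'$, gives
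\[
\|(v_j-v_j')_{L\setminus I}\|\le2\kappa\delta_{j-1}\sqrt h.
\]
Now write
\[
g_j=\Pi_{S\cap I}v_j+\Pi_{S\setminus I}(v_j-v_j')+(\Pi_{S\setminus I}-\Pi_{S'})v_j'.
\]
The first term has norm at most $m_j\sqrt h$, and the last has norm $\|(v_j')_J\|$. By \eqref{eq:split} and Lemma \ref{lem:three}.ii,
\begin{equation}\label{eq:rec1}
\delta_j\le2\kappa\delta_{j-1}+C\vartheta\sqrt d\,m_j.
\end{equation}

\emph{The rows in $I$.} Let $V\supset L$ be the set of vertices of degree at most $2Kd$ in $G^R$, and let $H=L'\setminus V$. Each vertex of $H$ has more than $Kd$ neighbors in $I$, so $|H|\le|I|$. We have
\[
\Pi_Sv_j=\Pi_{S'\setminus H}\,y_j+\Pi_V\big(g_j+\Pi_{S'}(v_j'-y_j)\big).
\]
Multiply by $E$ and restrict to $I$. Lemma \ref{lem:three}.i controls the first term, and $\|E_V\|\le\kappa$ controls the second. With \eqref{eq:split}, and including the pairs with $|R'|>n/8$, we obtain
\begin{equation}\label{eq:rec2}
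m_{j+1}\le C\kappa\,\omega_j,\qquad\text{where }\omega_j=m_j+\delta_j+\kappa^j.
\end{equation}

\emph{Conclusion.} We have $m_1\le C\kappa$. For caps this follows from \eqref{eq:rec1} and \eqref{eq:rec2}, and for other windows it follows from Lemma \ref{lem:three}.iii. Then \eqref{eq:rec1} gives $\omega_1\le C\vartheta$. The two recursions give $\omega_{j+1}\le C\vartheta\omega_j$. Hence $m_{j+1}\le C\kappa(C\vartheta)^j$.
\end{proof}

\subsection{Concentration of the embedding}

Put $\tilde A=A_S/d$ and $\tilde P=P_S/d$. Let $\hat U$ and $U$ hold their $k$ leading eigenvectors, and let $\Lambda$ hold the corresponding eigenvalues of $\tilde A$. Note that $\|X_S\|\le\sqrt d$, $\|\tilde P\|\le1$ and $\|\tilde P\|_{\ti}\le n^{-1/2}$. The next lemma is deterministic.

\begin{lemma}\label{lem:series}
Let $S$ satisfy \eqref{eq:gap} and $\|E_S\|\le\kappa$, for any $\kappa\le c$. Then
\begin{equation}\label{eq:series}
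\hat X=\sum_{j\ge0}E_S^jX_S\,\Xi\,\Lambda^{-j},\qquad\|\Xi\|,\ \|\Lambda^{-1}\|\le C,
\end{equation}
where the columns of $X_S\Xi$ lie in the range of $P_S$. For some orthogonal $Q$, we have $\|\hat U-UQ\|\le C\kappa$ and $\|X_S\Xi-\bar XQ\|_{\ti}\le C\kappa\sqrt{d/n}$.
\end{lemma}

\begin{proof}
By Weyl's inequality, the diagonal entries of $\Lambda$ have modulus in $[1/(2K),2]$. Iterating $\hat X=\tilde P\hat X\Lambda^{-1}+E_S\hat X\Lambda^{-1}$ gives \eqref{eq:series} with $\Xi=I_{p,q}X_S^\top\hat X\Lambda^{-1}/d$. The Davis--Kahan theorem supplies $Q$.

Let $f$ be smooth and compactly supported, with $f(z)=\operatorname{sgn}(z)|z|^{-1/2}$ for $1/(2K)\le|z|\le2$. Such functions are operator Lipschitz, so $\|f(\tilde A)-f(\tilde P)\|\le C\kappa$. The last claim follows from
\[
X_S\Xi-\bar XQ=\sqrt d\,\tilde P\big(f(\tilde A)\hat U-f(\tilde P)UQ\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ase}]
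Work on $\mathcal E$, and apply Theorem \ref{thm:powers} to the columns of $\sqrt{n/d}\,X$. This gives
\begin{equation}\label{eq:terms}
\|E_S^jX_S\|_\psi\le C^j\vartheta^{j-1}/\sqrt n\quad(j\ge1),\qquad
\|E_S^jX_S\|_\psi\le(C\vartheta)^j\sqrt{d/n}\quad(j\ge0).
\end{equation}
Part i follows by summing \eqref{eq:series}, since $\vartheta$ is small for $d\ge d_0$.

For part iii, note that the absolute row sums of $E_S$ are at most $K+1$. The $j$-th term of \eqref{eq:series} thus has $\ti$ norm at most
\[
C^{j+1}\sqrt{d/n}\,\min\{1,\vartheta^j\sqrt{\log en}\}.
\]
Use $\vartheta\le d^{-1/5}$ and split the sum at $j=\lceil3\log\log(en)/\log d\rceil$.

For part ii, let $Z=\bar X-\hat U\hat U^\top\bar X$, so that $\|Z\|\le C$. Then
\begin{equation}\label{eq:power}
\hat X=(\tilde A^t\bar X-\tilde A^tZ)N_t,\qquad N_t=(\hat U^\top\bar X)^{-1}\Lambda^{-t}|d\Lambda|^{1/2},
\end{equation}
with $\|N_t\|\le C^{t+1}$ and $\|N_0^{-1}\|\le C$. We take $M_t=d^{-t}N_t$. It suffices to bound each term of
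\[
\tilde A^tZ=E_S^tZ+\sum_{j<t}E_S^j\,\tilde P\tilde A^{t-1-j}Z
\]
by $C^{t+1}\vartheta^t/\sqrt n$ in the $\psi$ norm. We use the fact that any $F$ with columns in the range of $P_S$ satisfies $F=P_SP_S^\dagger F=X_S\Xi'$ with $\|\Xi'\|\le C\|F\|/\sqrt d$.

Since $k=\operatorname{rank}P_S$, the remaining eigenvalues of $\tilde A$ have modulus at most $\kappa$. Hence $\|\bar X^\top\tilde A^mZ\|=\|Z^\top\tilde A^mZ\|\le C\kappa^m$, and so $\|\tilde P\tilde A^mZ\|\le C\kappa^m/\sqrt d$. With \eqref{eq:terms}, this bounds the terms of the sum.

Finally, insert \eqref{eq:series} into $Z=\bar X-\hat XN_0^{-1}$ to get
\[
Z=F-\sum_{j\ge1}E_S^jX_S\Xi\Lambda^{-j}N_0^{-1}.
\]
Here $F$ has columns in the range of $P_S$, and $\|F\|\le\|Z\|+C\kappa\sqrt d\le C$. Multiplying by $E_S^t$ and using \eqref{eq:terms} bounds $E_S^tZ$.
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
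Take $K=3$ and $\bar X=\sqrt{d/n}\,\one$. Choose the sign of $\hat X$ so that $\hat U^\top\one>0$, and put $z=\sqrt{n/d}\,\hat X$ and $W_t=\tilde A^t\one$. For $T\ge1$, the scalar $N_T$ in \eqref{eq:power} is at least $\Lambda^{1/2-T}\ge(1-\kappa)^T$. So, with probability tending to one,
\begin{equation}\label{eq:lower}
z_i\ge(1-\kappa)^TW_T(i)-(C/\sqrt d)^{T+1}\sqrt{\log en}\qquad\text{for all }i\in S.
\end{equation}

\emph{Claim.} Let $1\le\ell\le T$ satisfy $(2d)^\ell\le c\log n$ and $(2d)^T=n^{o(1)}$. Let $w\in[d,2d-1]$ be an integer. With probability tending to one, some $i\in S$ has
\begin{equation}\label{eq:plant}
W_{\ell-1}(i)\le\Big(\frac{w+1}d\Big)^{\ell-1},\qquad
W_T(i)\ge1.35\,(1-\kappa)^{T+1}\Big(\frac wd\Big)^{\ell-1}.
\end{equation}

To prove the claim, couple the ball of radius $T+1$ about $i$ with a Poisson$(d)$ Galton--Watson tree. The standard exploration coupling fails with probability $n^{-1+o(1)}$. Require every vertex in generations $0,\dots,\ell-2$ to have $w$ children, and every vertex in generation $\ell-1$ to have $\lceil3d/2\rceil$ children. This event has probability at least $e^{-C(2d)^\ell}\ge n^{-1/5}$, and it implies the first inequality.

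Conditionally on it, count the vertices of generation $T$ whose entire path to the root is retained. This count is at most $(2d)^T$, and its mean is at least $1.5\,w^{\ell-1}d^{T-\ell+1}(1-\kappa)^{T+1}$. It therefore exceeds $0.9$ times its mean with probability at least $4^{-T}/10=n^{-o(1)}$.

The number of vertices satisfying \eqref{eq:plant} thus has mean at least $n^{3/4}$. Flipping one edge changes that number by $n^{o(1)}$, because the trimmed graph has degrees at most $3d$. By the Efron--Stein inequality its variance is at most $n^{1+o(1)}$, and the claim follows.

For part i, let $\ell=\lfloor\log(c\log n)/\log(2d)\rfloor$. If $\ell<1$, the statement follows from $\|\hat X\|\ge c\sqrt d$. Otherwise take $w=\lceil3d/2\rceil$ and $T=2\ell+2$. For $d\ge d_0$ the error term in \eqref{eq:lower} is at most $0.1$, and we get $z_i\ge1.4^\ell/2$. It remains to note that $\ell\ge\log\log n/(2\log d)-C$.

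For part ii, take $\ell=t+1$, $w=\lceil d\rceil$, and a fixed $T>\max(\ell,1/\gamma)$. Some vertex then has $z_i\ge1.35-o(1)$ and $W_t(i)\le1+o(1)$. By the spectral-norm bound, both $z$ and $W_t$ equal $1+o(1)$ at most vertices. So $\|z-MW_t\|_\infty\le0.1$ would force $M\le1.1+o(1)$, and hence $z_i\le1.2+o(1)$. This is a contradiction.
\end{proof}

\subsection{The limit law}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Write $\Omega=I_{p,q}$ and take $d\asymp n\nu$. Error terms are in probability. Let $\chi$ be the indicator of $[a,b]$, let $\nabla\chi(m)=\chi(m+1)-\chi(m)$, and let $\varphi$ be the standard normal density.

\emph{Degrees.} Fix $i$ in block $l$, and let $D_j$ be the degree of $j$ in $G^{\{i\}}$. For $j$ in block $m$, the central and local limit theorems for Bernoulli sums give
\[
\E\chi(D_j)\to\theta_m,\qquad\sqrt{n\nu}\,\E\nabla\chi(D_j)\to\zeta_m:=\frac{\varphi(\alpha_m)-\varphi(\beta_m)}{\sigma_m}.
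\]
Two degrees share only one edge, and flipping it changes either function with probability $O(d^{-1/2})$. The covariances between distinct vertices are therefore $O(\nu/d)=O(1/n)$. Since $\nu\to0$, the block averages of $\chi(D_j)$ and $\sqrt{n\nu}\,\nabla\chi(D_j)$ converge to the same limits.

\emph{Row sums.} Let $g_i=(\nu\sqrt n)^{-1}\sum_{j\in S}(A_{ij}-P_{ij})X_j$. For $j\ne i$,
\[
(A_{ij}-P_{ij})1\{j\in S\}=(A_{ij}-P_{ij})\chi(D_j)+A_{ij}(1-P_{ij})\nabla\chi(D_j).
\]
Condition on $G^{\{i\}}$. By Lindeberg's theorem, the contribution of the first term and the standardized degree of $i$ converge jointly to a centered Gaussian pair $(Y,Z)$. Here $\operatorname{Var}Z=1$, $\operatorname{Cov}Y=\Sigma_l$ and $\operatorname{Cov}(Y,Z)=\Delta\Omega\xi_l/\sigma_l$. The contribution of the second term has conditional variance $O(d^{-1/2})$, and it converges to $M\Omega\xi_l$, where $M=\sum_m\pi_m\zeta_m\xi_m\xi_m^\top$.

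Deleting two vertices instead of one gives independent limits, since the edges of either vertex alter the other's sum by $o(1)$ in expectation. Hence the empirical law of $g_i$ over the retained vertices of block $l$ tends to the law of $Y+M\Omega\xi_l$ given $Z\in[\alpha_l,\beta_l]$. This law has mean $(\zeta_l/\theta_l)\Delta\Omega\xi_l+M\Omega\xi_l$. Lemma \ref{lem:event} gives $\sum_{i\in S}\|g_i\|^2=O(n)$. So first moments converge, and blocks with $\theta_l=0$, which also have $\zeta_l=0$, are negligible. We obtain
\begin{equation}\label{eq:bias}
X_S^\top(A-P)_SX_S=(n\nu)^{3/2}\big(\Delta\Omega M+M\Omega\Delta+o(1)\big).
\end{equation}

\emph{Alignment.} Let $H=X_S^\top X_S=n\nu(\Delta+o(1))$ and $T=\Omega\hat X^\top X_SH^{-1}\Omega$. The Weyl and Davis--Kahan theorems give $\|(A_S-\hat X\Omega\hat X^\top)X_S\|=O(\sqrt d)$. Together with \eqref{eq:bias}, this yields
\begin{align*}
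\hat XT&=X_S+(A-P)_SX_SH^{-1}\Omega+O(d^{-1/2}),\\
T^\top\Omega T&=\Omega+(n\nu)^{-1/2}\big(M\Delta^{-1}\Omega+\Omega\Delta^{-1}M+o(1)\big).
\end{align*}
Put $T'=T(I_r-(n\nu)^{-1/2}\Omega M\Delta^{-1}\Omega)$. Then $F=\Omega T'^\top\Omega T'=I_r+o(d^{-1/2})$. Since $F^\top\Omega=\Omega F$, the matrix $Q=T'F^{-1/2}$ satisfies $Q^\top\Omega Q=\Omega$.

Up to an error of Frobenius norm $o(1)$, row $i$ of $\hat XQ-X_S$ is now
\[
n^{-1/2}\,\Omega\Delta^{-1}(g_i-M\Omega\xi_l).
\]
The shift cancels, and the limit is the law of $\Omega\Delta^{-1}Y$ given $Z\in[\alpha_l,\beta_l]$. Regressing on $Z$ gives the stated form.
\end{proof}

\subsection{Iterated model trimming}

\begin{proof}[Proof of Theorem \ref{thm:max}]
All matrices are indexed by $V_0$. Let $x$ be a column of $\sqrt{n/d}\,X_{V_0}$. Put $v_j^t=(E\Pi_{V_t})^jx$, and let $v_j^*=\max_t|v_j^t|$ entrywise. By Lemma \ref{lem:series}, it suffices to prove
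\begin{equation}\label{eq:maximal}
\|v_j^*\|\le(C\sqrt\kappa)^j\sqrt n.
\end{equation}

Since $E_{il}\ge-1/n$, the matrix $F=E+\frac2n\one\one^\top$ dominates $|E|$ entrywise. Both $E$ and $F$ have absolute row sums at most $K+3$. Hence the entries of
\[
F^m-E^m=\frac2n\sum_{l<m}E^l\one\one^\top F^{m-1-l}
\]
are at most $C^m/n$ in modulus. For any set $D$ and vector $y$, it follows that
\begin{equation}\label{eq:small}
\|F^m\Pi_Dy\|\le\big(\kappa^m+C^m\sqrt{|D|/n}\big)\|y_D\|.
\end{equation}

Fix $j\ge1$ and let $g=\lfloor\kappa^jn\rfloor+1$. There are at most $2\kappa^{-j}$ times $u$ divisible by $g$. For each such $u$, let $D_u$ be the set of the next $g-1$ deleted vertices, or all remaining ones if there are fewer. These sets are disjoint. For $u\le t<u+g$, telescoping gives
\[
v_j^u-v_j^t=\sum_{m=1}^j(E\Pi_{V_u})^{m-1}E\,\Pi_{V_u\setminus V_t}\,v_{j-m}^t,
\]
and so $|v_j^t|\le|v_j^u|+\sum_mF^m\Pi_{D_u}v_{j-m}^*$ entrywise.

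Bound the maximum over $u$ by the square root of the sum of squares. Using $\|v_j^u\|\le\kappa^j\sqrt n$, \eqref{eq:small}, and the disjointness of the $D_u$, we get
\[
\|v_j^*\|\le\sqrt{2\kappa^jn}+\sum_{m=1}^j\big(\kappa^m+C^m\kappa^{j/2}\big)\|v_{j-m}^*\|.
\]
The $m$-th coefficient is at most $(2C\sqrt\kappa)^m$. Induction on $j$ proves \eqref{eq:maximal} with constant $8C$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:model}]
Deleting $t$ vertices changes $P_{V_0}$ by at most $2d\sqrt{t/n}$ in norm. So $|\lambda_r(P_{V_t})|\ge d/K$ for $t\le n/(4K^2)$. Fix such a time and write $\bar X=\ASE(P_{V_t},r)$. We claim that every row of $\bar XQ_t$ is within $\rho/2$ of $\mathcal M$.

In case i, this holds because $\|\bar X_i\|^2\le(P_{V_t}^2)_{ii}/|\lambda_r(P_{V_t})|\le Kd/n$.

In case ii, the eigenvalue bound forces every block to have at least $n/K^2$ vertices, and the distinct rows of $\bar X$ to be at least $\sqrt{d/(Kn)}$ apart. By Lemma \ref{lem:series}, $\|\hat X-\bar XQ_t\|_F^2\le C\kappa^2d$, and this also bounds the optimal $r$-means cost. Hence each distinct row of $\bar XQ_t$ is within $C\kappa\sqrt{d/n}\le\rho/2$ of a fitted center. By separation, this correspondence is a bijection.

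Every vertex deleted at these times therefore has row error at least $\rho/2$ when it is deleted. By Theorem \ref{thm:max}, there are at most $C\kappa n/\varepsilon^2$ such vertices. This is less than $n/(4K^2)$ when $\varepsilon/\sqrt\kappa$ is large enough, so the algorithm stops within this range of times. The bounds on the output follow from the stopping rule and, in case ii, the bijection.
\end{proof}

\end{document}
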